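\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

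\begin{document}

\title{\bf Finite-Horizon Stochastic Linear Quadratic Optimal Control Problems:\\ PSPACE- and EXPSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We determine the computational complexity of continuous-time mean-field stochastic linear quadratic (LQ) control on a finite horizon, for constant rational coefficients and a uniformly convex cost functional. The entries of the state equation are normalized to lie in $[-1,1]$, and a convexity constant is part of the input. Deciding whether the optimal value is at most $1$ or at least $2$ is PSPACE-complete if the horizon is written in unary, and EXPSPACE-complete if it is written in binary. In the second case there is, unconditionally, no polynomial-time algorithm. The same holds for telling a uniformly convex cost functional from a nonconvex one. The lower bounds for the value already hold for a classical regulator in fixed (large) dimensions, with one Brownian motion, no mean-field terms, no control in the diffusion, the identity as control weight, no running state weight, and a coordinate projection as terminal weight. Without the noise, the value of this regulator can be computed in time polynomial in the horizon and the length of the data.

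\medskip
\noindent{\bf AMS subject classifications.} 49N10, 93E20, 68Q17

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space, and let $\{\cF_s\}_{s\ges0}$ be its augmented natural filtration. On an interval $[t,T]$ we consider the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{AX+\bar A\E[X]+Bu+\bar B\E[u]\big\}ds+\big\{CX+\bar C\E[X]+Du+\bar D\E[u]\big\}dW,\\
X(t)&=\xi,
\end{aligned}\right.
\end{equation}
where $\xi$ is a square-integrable $\cF_t$-measurable random vector in $\R^n$. The control $u$ belongs to the space $\mathcal U[t,T]$ of progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_t^T|u|^2ds<\infty$. The cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J(t,\xi;u)={}&\E\Big\{\la GX(T),X(T)\ra+\int_t^T\big[\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra\big]ds\Big\}\\
&+\la\bar G\E[X(T)],\E[X(T)]\ra\\
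&+\int_t^T\big[\la\bar Q\E[X],\E[X]\ra+2\la\bar S\E[X],\E[u]\ra+\la\bar R\E[u],\E[u]\ra\big]ds .
\end{aligned}
\end{equation}
All matrices are constant unless we say otherwise. The weights $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric and may be indefinite.

\medskip
{\bf Problem (MF-LQ).} Given $(t,\xi)$, determine $V(t,\xi)=\inf_{u\in\mathcal U[t,T]}J(t,\xi;u)$ and a control that attains it.
\medskip

The problem without mean-field terms goes back to Wonham \cite{Wonham}, and its indefinite version to Chen--Li--Zhou \cite{CLZ}. Yong \cite{Yong} solved Problem (MF-LQ) for nonnegative weights and positive definite control weights by means of two Riccati equations. Building on Sun--Li--Yong \cite{SLY}, Sun \cite{Sun} proved that these two equations are solvable, with uniformly positive effective control weights, exactly when $u\mapsto J(t,0;u)$ is uniformly convex. For later work on degenerate costs, see Sun--Wang \cite{SunWang} and Zhang--Yang--Meng \cite{ZYM}.

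These results reduce the uniformly convex problem to ordinary differential equations of small size, and the problem is then usually regarded as solved. A particularly simple case is
\begin{equation}\label{simple}
dX=(AX+Bu)\,ds+CX\,dW,\qquad J=\E\Big\{|GX(T)|^2+\int_0^T|u|^2ds\Big\},
\end{equation}
where $G$ is a \emph{coordinate projection}, that is, a diagonal matrix with entries $0$ and $1$. Here $V(0,x)=\la P(0)x,x\ra$, where
\begin{equation}\label{wonham}
\dot P+PA+A^\top P+C^\top PC-PBB^\top P=0,\qquad P(T)=G.
\end{equation}
For $C=0$ this equation is solved by matrix exponentials. For $C\ne0$ it is integrated numerically, but its solution can be exponentially large in $T$, and so can its Lipschitz constant. Sun \cite{Sun} asked how solvability can be characterized and how the problem can be solved in general. We study the algorithmic side of these questions. (a) How hard is it to compute the optimal value? (b) How hard is it to check uniform convexity, that is, the solvability of the two Riccati equations? (c) Is the stochastic problem intrinsically harder than the deterministic one?

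We answer them for rational data, with the entries of the state equation in $[-1,1]$ and with a convexity constant supplied in the input (Theorem \ref{main}). To decide whether $V(0,x)\les1$ or $V(0,x)\ges2$ is PSPACE-complete when $T$ is written in unary, and EXPSPACE-complete when $T$ is written in binary. The same is true of deciding between uniform convexity and nonconvexity. The lower bounds for the value hold already for \eqref{simple} in fixed dimensions. So, unless $\mathrm P=\mathrm{PSPACE}$, no method computes this value in time polynomial in $T$ and the length of the data, although such a method exists when $C=0$. No method at all does so in time polynomial in $\log T$ and the length of the data. These are worst-case statements. The fixed dimensions are large, and we claim no lower bound for the subclasses in which $Q$ or $G$ is positive definite.

We know of no earlier lower bound of this kind for fully observed, unconstrained LQ control. On an infinite horizon the stochastic problem reduces to semidefinite programming; see Ait Rami--Zhou \cite{AZ}. Known hardness results in control concern, for example, decentralized or partial information and robustness; see Papadimitriou--Tsitsiklis \cite{PT86,PT87} and the survey of Blondel--Tsitsiklis \cite{BT}. The closest results are the following. Balaji--Kiefer--Novotn\'y--P\'erez--Shirmohammadi \cite{BKNPS} proved that finding an exactly optimal action in a finite Markov decision process with a binary horizon is EXPTIME-complete. Kawamura \cite{Kawamura} constructed a Lipschitz differential equation with a PSPACE-complete solution. Bournez--Gra\c ca--Pouly \cite{BGP} characterized polynomial time by the length of solutions of polynomial differential equations. In the last two works the vector field can be designed freely, whereas we can only choose the matrices in \eqref{wonham}.

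The proofs proceed as follows. For the upper bound, we regard an Euler polygon as the exact solution of the Riccati equations of a nearby control problem. Sun's theorem then replaces Gronwall's inequality and saves one exponential in the precision. For the lower bound, we start from an observation in \cite[Section 4]{Sun}: the solution of the first Riccati equation acts as a time-dependent weight in a second, deterministic LQ problem. We iterate this, letting each subsystem feed noise into the next. The time-dependent coefficients obtained in this way are closed under arithmetic operations and under solving linear differential equations of polynomial growth. As with Shannon's differential analyzer \cite{Shannon} and in Richardson's work \cite{Richardson}, this gives elementary functions and then integer arithmetic. It also lets us run a finite automaton for exponentially many steps, which is enough to simulate space-bounded computation by ideas of Barrington \cite{Barrington} and Cai--Furst \cite{CF}. The system so obtained has no control weight. In the last step we convert its terminal cost into a running cost and amplify that cost by unstable uncontrolled states, until the term $\int|u|^2ds$ is negligible.

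Section 2 collects preliminaries and states the main theorem. Section 3 proves the upper bounds. Section 4 constructs time-dependent weights from constant coefficients, and Section 5 uses them to simulate a computation. Section 6 proves the lower bounds, and Section 7 contains two examples.

\section{Preliminaries}

For matrices, $|\cdot|$ denotes the operator norm. We write $\|\xi\|^2=\E|\xi|^2$, and $\hat A=A+\bar A$, $\hat B=B+\bar B$, and so on. For $\delta>0$ we consider the following uniform convexity condition at time $t$.

\medskip
{\bf (UC)$_\delta$} \ $J(t,0;u)\ges\delta\|u\|^2$ for all $u\in\mathcal U[t,T]$.
\medskip

\noindent Extending controls by zero shows that (UC)$_\delta$ at $t$ implies (UC)$_\delta$ at all later times. Put
\begin{gather*}
\Sigma(P)=R+D^\top PD,\\
\cR(\Pi,P)=\Pi A+A^\top\Pi+C^\top PC+Q-(\Pi B+C^\top PD+S^\top)\Sigma(P)^{-1}(B^\top\Pi+D^\top PC+S).
\end{gather*}
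Define $\hat\Sigma$ and $\hat\cR$ by the same formulas with a hat on every coefficient. The two Riccati equations are
\begin{equation}\label{ric}
\dot P+\cR(P,P)=0,\quad P(T)=G;\qquad \dot\Pi+\hat\cR(\Pi,P)=0,\quad\Pi(T)=\hat G .
\end{equation}
We use the following case of \cite[Theorem 5.2]{Sun}.

\begin{theorem}\label{sun}
Let the coefficients be bounded measurable deterministic functions of time. Then {\rm(UC)$_\delta$} holds at $t$ for some $\delta>0$ if and only if \eqref{ric} has a solution on $[t,T]$ for which $\Sigma(P)$ and $\hat\Sigma(P)$ are uniformly positive definite. In that case every initial pair $(s,\xi)$ with $t\les s<T$ has a unique optimal control, and
\begin{equation}\label{value}
V(s,\xi)=\E\la P(s)(\xi-\E\xi),\xi-\E\xi\ra+\la\Pi(s)\E\xi,\E\xi\ra .
\end{equation}
If there are no mean-field terms, then $\Pi=P$ and the optimal control is $u=\Theta X$, where $\Theta=-\Sigma(P)^{-1}(B^\top P+D^\top PC+S)$.
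\end{theorem}

\begin{definition}
An \emph{instance} consists of rational matrices for \eqref{state}--\eqref{cost}, a vector $x\in\Q^n$, a rational $\delta\in(0,1]$ and an integer $T\ges1$. All entries of the matrices in \eqref{state} lie in $[-1,1]$, and the initial time is $0$. All data other than $T$ are written in binary, and $\ell$ denotes their total length.
\end{definition}

Arbitrary rational coefficients can be brought into $[-1,1]$ by rescaling time and the control, with a polynomial increase of the binary length. So instances with binary $T$ amount to the usual encoding of rational data. Writing $T$ in unary means that resources are measured against $\ell+T$.

\medskip
{\bf Problem (VAL).} Given an instance that satisfies (UC)$_\delta$ and has either $V(0,x)\les1$ or $V(0,x)\ges2$, decide which inequality holds.

\medskip
{\bf Problem (CVX).} Given an instance for which either (UC)$_\delta$ holds or $J(0,0;u)<0$ for some $u$, decide which is the case.
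\medskip

Such a problem is \emph{complete} for a complexity class if it is solved by an algorithm of that class, and every language of the class reduces to it by a polynomial-time map whose values satisfy the stated alternative. We refer to \cite{Papa} for the classes PSPACE and EXPSPACE, both of which are closed under complement. Our main result is the following.

\begin{theorem}\label{main}
Problems {\rm(VAL)} and {\rm(CVX)} are {\rm PSPACE}-complete if $T$ is written in unary, and {\rm EXPSPACE}-complete if $T$ is written in binary. Moreover, there are fixed dimensions $n,m$ for which the lower bounds hold with $\delta=1$ under the following restrictions.

{\rm(i)} For {\rm(VAL)}, the instance has the form \eqref{simple}.

{\rm(ii)} For {\rm(CVX)}, it has the form \eqref{simple} with the term $\varepsilon(\E[X_1(T)])^2$ subtracted from the cost, where $\varepsilon>0$ is rational and $X_1$ is the first coordinate of the state. One may subtract $\varepsilon\E[X_1(T)^2]$ instead.
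\end{theorem}

By the space hierarchy theorem, $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$. Hence for binary $T$ neither problem can be solved in polynomial time, or even in polynomial space.

We shall reduce from a problem about cellular automata. Let $\Gamma=\{0,\dots,q-1\}$, and let $\tau:\Gamma^3\to\Gamma$ satisfy $\tau(0,0,0)=0$. For a width $\nu\ges1$, the rule $\tau$ sends a configuration $(a_i)_{0\les i<\nu}$ to $(\tau(a_{i-1},a_i,a_{i+1}))_{0\les i<\nu}$, with indices taken modulo $\nu$. Write
$$\dig_q(\theta,i)=\lfloor\theta/q^i\rfloor\bmod q .$$
Call a pair of integers $(\theta,\nu)$ with $0\les\theta<q^\nu$ \emph{positive} if the orbit of $(\dig_q(\theta,i))_{0\les i<\nu}$ reaches the zero configuration, and \emph{negative} otherwise.

\begin{lemma}\label{ca}
There is a rule $\tau$ for which positivity of $(\theta,\nu)$, with $\theta$ in binary, is {\rm PSPACE}-hard for unary $\nu$ and {\rm EXPSPACE}-hard for binary $\nu$.
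\end{lemma}

\begin{proof}
Take a deterministic one-tape Turing machine which, according to its first input symbol, decides a PSPACE-complete language in polynomial space or an EXPSPACE-complete language in exponential space. Let a cell hold a tape symbol and possibly the state of the head, with $0$ standing for a blank cell without the head. On acceptance, let the machine erase its tape and remove the head. On rejection, let the head remain. Now let $\theta$ encode the initial configuration, and let $\nu$ exceed the space bound.
\end{proof}

We fix such a rule for the rest of the paper.

\section{Uniform Convexity and the Upper Bounds}

\begin{theorem}\label{upper}
There is an algorithm that works in space polynomial in $\ell+T$, either reports failure or returns a rational number $\tilde V$, and has the following properties.

{\rm(i)} If {\rm(UC)$_\delta$} holds, it returns a number, and $|\tilde V-V(0,x)|\les\delta$.

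{\rm(ii)} If it returns a number, then $J(0,0;u)\ges-\frac\delta2\|u\|^2$ for all $u$.
\end{theorem}

The proof rests on a quantitative form of Theorem \ref{sun}.

\begin{lemma}\label{apriori}
Allow $Q$ and $\bar Q$ to be bounded measurable functions of time. Suppose that {\rm(UC)$_\delta$} holds at $t$, and that $|J(s,\xi;u)|\les L(\|\xi\|^2+\|u\|^2)$ for all $s\in[t,T)$, $\xi$ and $u$. Then on $[t,T]$,
$$\Sigma(P)\ges\delta I,\qquad\hat\Sigma(P)\ges\delta I,\qquad |P|,\,|\Pi|\les L+L^2/\delta .$$
The optimal control for $(s,\xi)$ has norm at most $L\|\xi\|/\delta$.
\end{lemma}

\begin{proof}
The symmetric bilinear form associated with $J$ has norm at most $L$. Hence
$$J(s,\xi;u)=J(s,0;u)+2\la\phi,u\ra+J(s,\xi;0)$$
for some $\phi\in\mathcal U[s,T]$ with $\|\phi\|\les L\|\xi\|$. This gives the bound on the minimizer, and $|V(s,\xi)|\les(L+L^2/\delta)\|\xi\|^2$. For $s>0$, take $\xi=x$ and $\xi=W(s)x$ in \eqref{value} to get the bounds on $\Pi$ and $P$. The endpoints follow by continuity.

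For $0<\delta'<\delta$, the problem with $R$ replaced by $R-\delta'I$ is uniformly convex. Let $P'$ solve its first Riccati equation. Then $P'\les P$ by \eqref{value}. Thus $\Sigma(P)\ges\Sigma(P')\ges\delta'I$, and likewise for $\hat\Sigma$. Let $\delta'\uparrow\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The constants $L,M,\eta,h$ below are rational numbers that can be computed in time polynomial in $\ell+T$. The entries in \eqref{state} are bounded by $1$, so $\frac d{ds}\E|X|^2$ is at most a polynomial in $n,m$ times $\E|X|^2+\E|u|^2$. We can therefore choose $L\ges1$ such that, for all initial pairs and controls,
$$\E\int_t^T|X|^2ds\les L(\|\xi\|^2+\|u\|^2),\qquad|J(t,\xi;u)|\les L(\|\xi\|^2+\|u\|^2).$$
Put $M=10L^2/\delta$, and choose $\eta>0$ with $\eta L(1+16L^2/\delta^2)(1+|x|^2)\les\delta/2$. Let
$$\cK(M,a)=\big\{(P,\Pi):\ |P|,|\Pi|\les M,\ \ \Sigma(P)\ges aI,\ \ \hat\Sigma(P)\ges aI\big\}.$$
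On the convex set $\cK(2M,\delta/4)$, the vector field of \eqref{ric} and its derivative are bounded by a number of polynomially many bits.

The algorithm runs Euler's method for \eqref{ric} backward from $(G,\hat G)$ with step $h$, where $1/h$ is an integer. It rounds the entries of each new node symmetrically to multiples of $h^2$. It reports failure as soon as a node lies outside $\cK(M,\delta/2)$. We choose $h$ so small that a segment starting in $\cK(M,\delta/2)$ stays in $\cK(2M,\delta/4)$ and has residuals
$$\Delta_1=-\dot P-\cR(P,P),\qquad\Delta_2=-\dot\Pi-\hat\cR(\Pi,P)$$
of norm at most $\eta$. If all nodes pass the test, the algorithm returns $\tilde V=\la\Pi(0)x,x\ra$. It stores one node and a counter, and each step is a polynomial-time computation in rational linear algebra. So it works in polynomial space.

Suppose that the nodes at $T,T-h,\dots,t+h$ have passed the test. On $[t,T]$, the polygon is then an exact solution of \eqref{ric} with $Q$ and $\hat Q$ replaced by $Q+\Delta_1$ and $\hat Q+\Delta_2$, and it satisfies $\Sigma,\hat\Sigma\ges\frac\delta4I$. Let $\tilde J$ be the cost functional with these weights. By Theorem \ref{sun}, $\tilde J$ is uniformly convex and the polygon represents its value. Since $\Delta_1$ acts on $X-\E[X]$ and $\Delta_2$ acts on $\E[X]$,
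\begin{equation}\label{backward}
|\tilde J(s,\xi;u)-J(s,\xi;u)|\les\eta L(\|\xi\|^2+\|u\|^2),\qquad t\les s<T .
\end{equation}
For $t=0$ this proves (ii).

Now assume (UC)$_\delta$. The initial node passes the test by Lemma \ref{apriori}. By \eqref{backward}, the same lemma applies to $\tilde J$ with $\delta/2$ and $2L$ in place of $\delta$ and $L$. It shows that the node at $t$ lies in $\cK(M,\delta/2)$. By induction, the algorithm does not fail. The minimizers of $J(0,x;\cdot)$ and $\tilde J(0,x;\cdot)$ both have norm at most $4L|x|/\delta$. So \eqref{backward} and the choice of $\eta$ give $|\tilde V-V(0,x)|\les\delta$.
\end{proof}

The upper bounds in Theorem \ref{main} follow. For (VAL), run the algorithm with $\delta/4$ in place of $\delta$. For (CVX), run it with $R-\frac\delta2I$ and $\delta/2$ in place of $R$ and $\delta$. It then succeeds if (UC)$_\delta$ holds, and its success implies $J(0,0;u)\ges\frac\delta4\|u\|^2$.

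\section{Time-Dependent Weights from Constant Coefficients}

In this section and the next, functions are defined for $s\in(0,1]$ and depend on integer parameters $(\theta,\nu,N)$ with $0\les\theta\les N$, $1\les\nu\les N$ and $N\ges2$. The letter $K$ denotes constants that do not depend on $s$ or on the parameters. The same independence is understood for exponents $\mu,\lambda$ and for the sizes of all matrices. Put
$$\omega(s)=N/s\ges2 .$$
A function $f$ is \emph{moderate} if $|f|\les\omega^\mu$ for some $\mu$. We shall often use that $\omega$ is decreasing. Let $\Bbbk$ denote the ring $\Q[\theta,\nu,N,1/N]$.

\begin{definition}\label{real}
A family $\varphi(s;\eta)$ of nonnegative quadratic forms in a vector $\eta$ is \emph{realizable} if there are
\begin{itemize}
\item rational matrices $A,B,C,D,E$ that do not depend on the parameters,
\item a matrix $H$ over $\Bbbk$ and a $C^1$ function $P\ges0$ on $(0,1]$ with $P(1)=H^\top H$,
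\item continuous moderate matrix functions $\Theta$ and $\Xi$,
\end{itemize}
such that the following two conditions hold.

{\bf(R1)} For all vectors $z,v,\eta$, and with $\sigma=Cz+Dv+E\eta$,
$$\la\dot Pz,z\ra+2\la Pz,Az+Bv\ra+\la P\sigma,\sigma\ra\ges\varphi(s;\eta),$$
with equality if $v=\Theta z+\Xi\eta$.

{\bf(R2)} There is an exponent $\mu$ with the following property. For each $t\in(0,1)$ and each square-integrable progressively measurable $\eta$, the solution of
\begin{equation}\label{block}
dZ=(AZ+Bv)\,ds+(CZ+Dv+E\eta)\,dW
\end{equation}
with $Z(t)=0$ and $v=\Theta Z+\Xi\eta$ satisfies $\E|Z(s)|^2\les\E\int_t^s\omega(\rho)^\mu|\eta(\rho)|^2d\rho$ for $t\les s\les1$.
\end{definition}

So the terminal cost $\E|HZ(1)|^2$ of \eqref{block} acts on the input $\eta$ as a running cost $\varphi$. Indeed, apply It\^o's formula to $\la PZ,Z\ra$ on $[t,1]$, use $P(t)\ges0$, and let $t\downarrow0$. For all square-integrable progressively measurable $v,\eta$ on $[0,1]$, and $Z(0)=0$, this gives
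\begin{equation}\label{verify}
\E|HZ(1)|^2\ges\E\int_0^1\varphi(s;\eta(s))\,ds .
\end{equation}
Equality holds if $\eta$ and $v$ vanish near $s=0$ and $v=\Theta Z+\Xi\eta$.

\begin{lemma}\label{ops}
{\rm(i)} The form $\la p(s),\eta\ra^2$ is realizable if the entries of $p$ lie in $\Bbbk[s]$.

{\rm(ii)} Sums of realizable forms are realizable. So is $\varphi(s;L\eta)$, if $\varphi$ is realizable and $L$ is a rational matrix.

{\rm(iii)} Let $\varphi(s;\eta,\gamma)$ be realizable. If its minimum over $\gamma$ is attained at $\gamma=L(s)\eta$, with $L$ continuous and moderate, then this minimum is realizable.
\end{lemma}

\begin{proof}
(i) Use the uncontrolled chains $dZ_{i,0}=\eta_i\,dW$ and $dZ_{i,j}=Z_{i,j-1}\,ds$ for $1\les j\les\deg p$. The nonzero entries of $e^{A(1-s)}E$ are $(1-s)^j/j!$. So there is a row $H$ over $\Bbbk$ with $He^{A(1-s)}E=p(s)^\top$. Take $P=e^{A^\top(1-s)}H^\top He^{A(1-s)}$.

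(ii) Take the direct sum of the systems, with block diagonal $P$ and $H$. For the substitution, replace $E$ and $\Xi$ by $EL$ and $\Xi L$.

(iii) Regard $\gamma$ as an additional part of the control, with feedback $\gamma=L\eta$.
\end{proof}

A continuous moderate scalar function $f$ is \emph{representable} if the form $(\alpha-f\beta)^2/r$ in $(\alpha,\beta)\in\R^2$ is realizable for some continuous $r>0$ such that $r$ and $1/r$ are moderate. The next result is the main one of this section.

\begin{proposition}\label{rep}
{\rm(i)} The representable functions form an algebra that contains $\Bbbk[s]$. If $f$ is representable and $1/f$ is moderate, then $1/f$ is representable.

{\rm(ii)} Let $F$ be a square matrix of representable functions, and let $\Phi(s,\rho)$ be the transition matrix of $\dot x=Fx$. Suppose that $|\Phi(s,\rho)|\les\omega(\rho)^\mu$ for $\rho\les s$. Let $p$ be a row vector such that $\dot p=-pF$ and $p(1)$ is a fixed rational vector. Then the entries of $p$ are representable.
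\end{proposition}

\begin{proof}
(i) Polynomials are covered by Lemma \ref{ops}(i). For sums, products and inverses, use Lemma \ref{ops} and the identities
\begin{align*}
\min_\gamma\Big[\frac{(\gamma-f\beta)^2}{r_1}+\frac{(\alpha-\gamma-g\beta)^2}{r_2}\Big]&=\frac{(\alpha-(f+g)\beta)^2}{r_1+r_2},\\
\min_\gamma\Big[\frac{(\alpha-f\gamma)^2}{r_1}+\frac{(\gamma-g\beta)^2}{r_2}\Big]&=\frac{(\alpha-fg\beta)^2}{r_1+f^2r_2},
\qquad\frac{(\beta-f\alpha)^2}{r}=\frac{(\alpha-\beta/f)^2}{r/f^2}.
\end{align*}
In both minimizations the coefficient of $\gamma^2$ is at least $1/r_2$, so the minimizers are moderate.

(ii) The function $p(s)=p(1)\Phi(1,s)$ is moderate. Fix an index $l$. Introduce a scalar state $x_0$, a vector state $x$ and controls $u_{ij}$, with
$$dx_0=\alpha\,dW,\qquad dx_i=\sum_ju_{ij}\,ds+{\bf1}_{\{i=l\}}\beta\,dW .$$
For each $(i,j)$, attach a system that realizes the form of $F_{ij}$, with denominator $r_{ij}$, and give it the input $(u_{ij},x_j)$. The combined system has the form \eqref{block} with $\eta=(\alpha,\beta)$. Put
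$$Y=x_0-p(s)x,\qquad d_{ij}=u_{ij}-F_{ij}x_j,\qquad r(s)=1+\int_s^1\sum_{i,j}p_i^2r_{ij}\,d\rho .$$
Let $P$ be block diagonal. Its first block is the matrix of the form $Y^2/r$ in $(x_0,x)$, and its other blocks are those of the attached systems. Then $P(1)=H^\top H$ for a matrix $H$ over $\Bbbk$. The drift of $Y$ is $-\sum p_id_{ij}$. Hence the left side of (R1) is at least
\begin{align*}
&\frac{Y^2}{r^2}\sum_{i,j}p_i^2r_{ij}-\frac{2Y}r\sum_{i,j}p_id_{ij}+\frac{(\alpha-p_l\beta)^2}r+\sum_{i,j}\frac{d_{ij}^2}{r_{ij}}\\
&\qquad=\frac{(\alpha-p_l\beta)^2}r+\sum_{i,j}\frac1{r_{ij}}\Big(d_{ij}-\frac{r_{ij}p_iY}r\Big)^2 .
\end{align*}
So (R1) holds for the form $(\alpha-p_l\beta)^2/r$. Equality is obtained from the moderate feedback $u_{ij}=F_{ij}x_j+r_{ij}p_iY/r$, together with the feedbacks of the attached systems.

It remains to check (R2). Under this feedback and without input, $\dot Y=\dot rY/r$, so $Y/r$ is constant. Moreover $\dot x_i=(Fx)_i+(Y/r)\,p_i\sum_jr_{ij}$. By variation of constants, the closed-loop transition matrix of $(x_0,x)$ from $\rho$ to $s\ges\rho$ is bounded by a power of $\omega(\rho)$. The It\^o isometry now gives the estimate in (R2) for $(x_0,x)$. The inputs of the attached systems are moderate linear functions of $(x_0,x)$. Their own estimates (R2), and the monotonicity of $\omega$, give the estimate for the remaining states.
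\end{proof}

Let $\cE$ be the class of $C^1$ functions $f$ such that both $f$ and $\dot f$ are representable.

\begin{corollary}\label{classE}
The class $\cE$ is an algebra that contains $\Bbbk[s,1/s]$. If $f\in\cE$ and $1/f$ is moderate, then $1/f\in\cE$. If $f\in\cE$ and $f(1)=0$, then $\cE$ contains
\begin{equation}\label{outer}
\sin f,\qquad\cos f,\qquad\arctan f,\qquad\log(1+f^2),\qquad f/(1+f^2),
\end{equation}
and it contains $e^f$ provided that $e^{|f|}$ is moderate.
\end{corollary}

\begin{proof}
The algebraic assertions follow from Proposition \ref{rep}(i). Apply Proposition \ref{rep}(ii) with
$$F=\dot f\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad F=\begin{pmatrix}0&-g\\0&0\end{pmatrix},\qquad F=-\dot f,$$
where $g$ is representable. The transition matrices are, respectively, rotations, unipotent matrices with entry $-\int_\rho^sg$, and $e^{f(\rho)-f(s)}$. The corresponding solutions $(\cos f,\sin f)$, $(1,\int_1^sg)$ and $e^f$ are therefore representable. The choices $g=\dot f/(1+f^2)$ and $g=2f\dot f/(1+f^2)$ give $\arctan f$ and $\log(1+f^2)$. All the derivatives are representable by the chain rule.
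\end{proof}

\section{Simulation of Space-Bounded Computations}

We now encode the behavior of the cellular automaton in one scalar weight.

\begin{theorem}\label{kappa}
There are integers $N_0,K_0\ges2$ and a realizable form $\eta^2/\kappa(s)$, $\eta\in\R$, with $\kappa\ges1$ continuous, such that the following holds whenever $N\ges N_0$ and $\theta<q^\nu$.

{\rm(i)} If $(\theta,\nu)$ is negative, then $\int_0^1\kappa\,ds\les3$.

{\rm(ii)} If $(\theta,\nu)$ is positive and $0<t\les2^{-K_0\nu^2}$, then $\kappa\ges t^{-2}$ on a subset of $[t/2,t]$ of measure $t/4$.
\end{theorem}

The proof needs two lemmas. The first provides integer arithmetic. For measurable $g$, put
$$\|g\|_\lambda=\sup_{\theta,\nu,N}\int_0^1\omega^\lambda\min(1,|g|)\,ds .$$
This quantity is subadditive, it is finite if $|g|\les K\omega^{-\lambda}$, and $\|\omega^\mu g\|_\lambda\les\|g\|_{\lambda+\mu}$ for $\mu\ges0$. Let $\cM$ be the class of moderate measurable $g$ such that, for every $\lambda$, there is an $f\in\cE$ with $\|g-f\|_\lambda<\infty$. By subadditivity, it is enough to find such an $f$ in $\cM$.

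\begin{lemma}\label{classM}
The class $\cM$ is an algebra that contains $\cE$. It has the following properties.

{\rm(i)} If $g\in\cM$, then $|g|\in\cM$.

{\rm(ii)} The function $\lfloor1/s\rfloor$ lies in $\cM$. If $a,b\in\cM$ take nonnegative integer values, then $\cM$ contains ${\bf1}_{\{a=b\}}$, and $\dig_h(a,b)$ for each fixed integer $h\ges2$. If also $b\ges1$, it contains $\lfloor a/b\rfloor$ and $a\bmod b$.

{\rm(iii)} For each $g\in\cM$ there is an $f\in\cE$ with $\int_0^1|g-f|^2ds\les K/N^2$.
\end{lemma}

\begin{proof}
If $|g_1|,|g_2|\les\omega^\mu$, then
$$\min(1,|g_1g_2-f_1f_2|)\les2\omega^\mu\big[\min(1,|g_1-f_1|)+\min(1,|g_2-f_2|)\big].$$
Hence $\cM$ is an algebra. The approximants can be chosen to vanish at $s=1$. To see this, multiply them by $\chi=1-[1+(1-s)^2\omega^{2\mu}]^{-1}\in\cE$. For $\mu\ges\lambda$, the integral of $\omega^\lambda(1-\chi)$ is at most $4$ over $(0,\frac12]$ and at most $KN^{\lambda-\mu}$ over $[\frac12,1]$. Since each approximant is moderate, a sufficiently large $\mu$ will do. The five functions in \eqref{outer} are globally Lipschitz functions of $f$. So Corollary \ref{classE} shows that $\cM$ is closed under them. In particular, $\pi=4\arctan1\in\cM$.

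Let $g\in\cM$, and consider, for large $\mu$, the estimates
\begin{gather*}
\Big|\frac1g-\frac{\omega^{2\mu}g}{1+\omega^{2\mu}g^2}\Big|\les\frac{\omega^{-2\mu}}{|g|^3},\qquad
\Big||g|-\frac2\pi g\arctan(\omega^\mu g)\Big|\les\omega^{-\mu},\\
\Big|\log g-\tfrac12\log(1+\omega^{2\mu}g^2)+\tfrac12\log(1+\omega^{2\mu})\Big|\les\omega^{-2\mu}\quad(g\ges1).
\end{gather*}
They show in turn that $\cM$ contains $1/g$ if this is moderate, that it contains $|g|$, and that it contains $\log g$ if $g\ges1$. This proves (i). Thus $\cM$ is closed under minima and positive parts.

Next, $e^g\in\cM$ if $e^{|g|}\les\omega^\mu$ for some integer $\mu\ges1$. Put $b=\log(1+\omega^{2\mu})$. Then $b\ges1$ and $|g/b|\les1$, so $\tan(g/b)\in\cM$. Approximate $\tan(g/b)$ and $\omega^\mu$ by functions $f_1,f_2\in\cE$ that vanish at $1$. Then $f=\arctan f_1\cdot\log(1+f_2^2)\in\cE$ approximates $g$ in any prescribed $\|\cdot\|_\lambda$. Also $f(1)=0$, and $e^{|f|}\les(1+f_2^2)^2$ is moderate. So $e^f\in\cE$, and $\min(1,|e^g-e^f|)\les3\omega^\mu\min(1,|g-f|)$.

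(ii) For $y\notin\Z$ we have $\lfloor y\rfloor=y-\frac12+\frac1\pi\arctan(\cot\pi y)$. Let $y\in\cM$, and replace $\cot\pi y$ by
$$\frac{\cos\pi y\,\sin\pi y}{\sin^2\pi y+\omega^{-4\mu}}\in\cM .$$
The error is at most $\omega^{-\mu}$ outside the set $O_\mu=\{s:\operatorname{dist}(y,\Z)<\omega^{-\mu}\}$. Hence $\lfloor y\rfloor\in\cM$ if, for each $\lambda$, the integrals $\int_{O_\mu}\omega^\lambda ds$ are uniformly bounded for some $\mu$. For $y=1/s$ they are at most $K\sum_{k\ges1}(Nk)^{\lambda-\mu}$. For $y=(a+\frac12)/b$ the set $O_\mu$ is empty when $\mu$ is large, and $\lfloor y\rfloor=\lfloor a/b\rfloor$. This also gives $a\bmod b$. The indicator of $a=b$ is $(1-|a-b|)^+$. Finally, $\lfloor a/h^b\rfloor$ does not change if $h^b$ is replaced by the positive integer
$$\min(h^b,a+1)=\exp\min\big(b\log h,\,\log(a+1)\big)\in\cM .$$

(iii) Let $|g|\les\omega^\mu$ and $\Omega=\omega^{2\mu+1}$. The map $\psi(y)=y/(1+y^2/\Omega^2)$ is $1$-Lipschitz and bounded by $\Omega$, and $|\psi(g)-g|\les1/\omega$. Choose $f_1\in\cE$ with $\|g-f_1\|_{4\mu+4}<\infty$, and put $f=\psi(f_1)\in\cE$. Then
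$$|g-f|^2\les2\omega^{-2}+8\Omega^2\min(1,|g-f_1|).$$
Integrate this and use $\omega\ges N$.
\end{proof}

The second lemma is a form of the theorem of Cai--Furst \cite{CF} (see also \cite{HLSVW}), arranged so that the letters are given by the operations of Lemma \ref{classM}. It combines the quantified formula of Stockmeyer--Meyer \cite{SM} with Barrington's commutator construction \cite{Barrington}.

\begin{lemma}\label{automaton}
There are an integer $K_0\ges2$, a finite deterministic automaton with an absorbing accepting state, and letters $\mathsf a_k=\mathsf a_k(\theta,\nu)$, $k\ges1$, of its finite alphabet, with the following properties.

{\rm(i)} For each letter $\mathsf a$, the indicator of $\{s:\mathsf a_{\lfloor1/s\rfloor}=\mathsf a\}$ lies in $\cM$.

{\rm(ii)} On the input $\mathsf a_1\mathsf a_2\cdots$, the automaton accepts in fewer than $2^{K_0\nu^2}$ steps if $(\theta,\nu)$ is positive. It never accepts if $(\theta,\nu)$ is negative.
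\end{lemma}

\begin{proof}
\emph{Step 1: a quantified formula.} There are at most $2^{q\nu}$ configurations, and the zero configuration is fixed. So $(\theta,\nu)$ is positive if and only if the $2^{q\nu}$-th iterate of the initial configuration is zero.

Let $\mathbb A=\Gamma^3\times\{0,1\}$ and $d=(q\nu+1)\nu$. Write a position $p\in\{0,\dots,d-1\}$ as $p=j\nu+i$ with $0\les i<\nu$. Write the $p$-th entry of $y\in\mathbb A^d$ as $y_p=(a^j_i,b^j_i,m^j_i,\epsilon^j_i)$. Impose the following conditions at $p$.
\begin{itemize}
\item If $j=0$, then $a^0_i=\dig_q(\theta,i)$ and $b^0_i=0$.
\item If $j<q\nu$, then $(a^{j+1}_i,b^{j+1}_i)$ equals $(a^j_i,m^j_i)$ when $\epsilon^j_{\nu-1}=0$, and $(m^j_i,b^j_i)$ otherwise.
\item If $j=q\nu$, then $b^j_i=\tau(a^j_{i-1},a^j_i,a^j_{i+1})$, with lower indices taken modulo $\nu$.
\end{itemize}
Let $\phi(y)=1$ if the conditions hold at every position, and $\phi(y)=0$ otherwise. For $p=0,\dots,d-1$ in turn, quantify the triple in $y_p$ existentially and then its bit universally. Let $\mathrm{val}\in\{0,1\}$ be the truth value of the resulting sentence.

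Once the rows $a^j$ and $b^j$ are prescribed, the part of the sentence from row $j$ on is true exactly when $b^j$ is the $2^{q\nu-j}$-th iterate of $a^j$. This follows by downward induction on $j$: the row $m^j$ is a proposed midpoint, and the last bit of the row selects the half to be checked. Hence $\mathrm{val}=1$ if and only if $(\theta,\nu)$ is positive.

\emph{Step 2: a product of permutations.} Fix a $5$-cycle $\sigma$ in the symmetric group $\mathfrak S_5$. Call a Boolean function $f$ of variables $v_a$, $a\in\mathbb A$, \emph{expressible} if $\sigma^{f(v)}$ is identically equal to a word in constants of $\mathfrak S_5$ and factors $\sigma^{v_a}$. All $5$-cycles are conjugate, so $\varrho^{f(v)}$ is then such a word for every $5$-cycle $\varrho$. Negation preserves expressibility, since $\sigma^{1-f}=\sigma(\sigma^{-1})^f$. There are $5$-cycles $\varrho_1,\varrho_2$ whose commutator is a $5$-cycle \cite{Barrington}, and
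$$\varrho_1^{f}\varrho_2^{f'}\varrho_1^{-f}\varrho_2^{-f'}=[\varrho_1,\varrho_2]^{ff'} .$$
So conjunction also preserves expressibility, and every Boolean function is expressible.

Apply this to $f(v)=\bigvee_{\gamma\in\Gamma^3}(v_{\gamma,0}\wedge v_{\gamma,1})$. Since $f(0)=0$, the constants of the word multiply to the identity. The word can therefore be written as
$$\sigma^{f(v)}=\prod_{l=0}^{h-1}g_l\,\sigma^{v_{\iota(l)}}g_l^{-1},$$
with fixed $h\ges2$, $g_l\in\mathfrak S_5$ and $\iota(l)\in\mathbb A$. Substituting this identity into itself $d$ times gives
\begin{equation}\label{product}
\sigma^{\mathrm{val}}=\prod_{z=0}^{h^d-1}g(z)\,\sigma^{\phi(\iota(z_0),\dots,\iota(z_{d-1}))}g(z)^{-1},
\end{equation}
where $z_p=\dig_h(z,d-1-p)$ and $g(z)=g_{z_0}\cdots g_{z_{d-1}}$.

\emph{Step 3: the automaton.} Write $k-1=zd+p$ with $0\les p<d$, and $p=j\nu+i$ as before. The letter $\mathsf a_k$ records the digits $z_{p'}$ for the five positions
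$$p'=p,\quad(p+\nu)\bmod d,\quad j\nu+\nu-1,\quad j\nu+\big((i+\nu\pm1)\bmod\nu\big).$$
It also records $\dig_q(\theta,i)$ and the truth values of $j=0$, $j=q\nu$ and $p=d-1$. Property (i) follows from Lemma \ref{classM}(ii). The letter determines whether $(\iota(z_0),\dots,\iota(z_{d-1}))$ satisfies the conditions at $p$.

The automaton stores the product of the completed factors in \eqref{product}, the partial product $g_{z_0}\cdots g_{z_p}$, and two bits. The first bit records whether the conditions have held so far for the current $z$. The second records whether all of $z_0,\dots,z_p$ equal $h-1$. At $p=d-1$, the automaton multiplies in the factor for $z$. If the second bit is off, it resets the partial product and the bits. If the second bit is on, \eqref{product} is complete, and it enters an absorbing accepting or rejecting state according to the result. This takes $dh^d$ steps, which is less than $2^{K_0\nu^2}$ for a suitable $K_0$.
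\end{proof}

\begin{proof}[Proof of Theorem \ref{kappa}]
Let $\mathcal Q$ be the state set of the automaton. Consider a Markov chain on $\mathcal Q\times(\Z/2)$ that runs backward in $s$ and starts at $s=1$ in the initial state, with second coordinate $0$. While $\lfloor1/s\rfloor=k$, it jumps at rate $\omega^3$ from $(\mathsf q,k-1)$ to $(\mathsf q',k)$, where $\mathsf q'$ is the successor of $\mathsf q$ under $\mathsf a_k$. There are no other jumps. The integral of the rate over this interval is $N^3(2k+1)/2\ges Nk$. So the chain follows the automaton at every step, except on an event of probability at most $\sum_ke^{-Nk}\les1/N$.

Let $F^0(s)$ be the generator of the chain. Its entries lie in $\cM$ by Lemmas \ref{classM} and \ref{automaton}. The distribution of the chain solves $\dot p^0=-p^0F^0$, and the transition matrices $\Phi^0(s,\rho)$ of $\dot x=F^0x$ are stochastic for $\rho\les s$. By Lemma \ref{classM}(iii), there is a matrix $F$ over $\cE$ with $\int_0^1|F-F^0|\,ds\les K/N$. Variation of constants and Gronwall's inequality give
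$$|\Phi(s,\rho)-\Phi^0(s,\rho)|\les K/N,\qquad0<\rho\les s\les1 .$$
By Proposition \ref{rep}, both $p=p^0(1)\Phi(1,\cdot)$ and $\dot p=-pF$ are representable. So the entries of $p$ lie in $\cE$. Let $a$ be the sum of the two entries that belong to the accepting state. For large $N$, we have $a\les\frac14$ on $(0,1]$ in the negative case, and $a\ges\frac34$ on $(0,2^{-K_0\nu^2}]$ in the positive case.

Put $g=\omega\,(4a-2)^+\in\cM$. By Lemma \ref{classM}(iii), there is an $f\in\cE$ with $\int_0^1|f-g|^2ds\les1$ for large $N$. These requirements on $N$ determine $N_0$. Let $(\alpha-f\beta)^2/r$ be realizable, and choose $b=\omega^{-\mu}\in\Bbbk[s]$ with $b^2r\les1$. Since $\eta=(\eta-b\alpha)+b(\alpha-f\beta)+f\cdot b\beta$, we have
$$\min_{\alpha,\beta}\Big[(\eta-b\alpha)^2+\frac{(\alpha-f\beta)^2}r+(b\beta)^2\Big]=\frac{\eta^2}\kappa,\qquad\kappa=1+b^2r+f^2 .$$
The minimizer is given by $b\beta=f\eta/\kappa$ and $\alpha-f\beta=br\eta/\kappa$, and it is moderate. By Lemma \ref{ops}, the form $\eta^2/\kappa$ is realizable.

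In the negative case $g=0$, so $\int_0^1\kappa\,ds\les3$. In the positive case $g\ges2/t$ on $[t/2,t]$. The part of this interval on which $f<1/t$ therefore has measure at most $t^2\les t/4$. On the remainder, $\kappa\ges t^{-2}$.
\end{proof}

\section{The Lower Bounds}

Let $(\theta,\nu)$ be given with $\theta<q^\nu$. Let $A,B,C,D,E,H,\Theta,\Xi$ realize the form $\eta^2/\kappa$ of Theorem \ref{kappa}. Put
$$N=N_0+\theta+\nu,\qquad t=2^{-L\nu^2},\qquad c=L^2\nu^2,\qquad c'=\tfrac{39}{40}c,\qquad\Delta=e^{39c}=e^{40c'},$$
where $L\ges K_0$ is an integer. In this section the constants $K$ do not depend on $L,\theta,\nu$. Note that $N\les2^{K\nu}$. We can therefore fix $L$ so large that, for all $(\theta,\nu)$ and for each of the finitely many constants $K$ below,
\begin{equation}\label{scales}
KN^Kc\les t^{-1/2},\qquad t^{-K}\les e^c .
\end{equation}

On the interval $[0,40]$, consider the system
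\begin{equation}\label{aux}
\left\{\begin{aligned}
dZ&=(AZ+Bv)\,ds+(CZ+Dv+Ew)\,dW,&Z(0)&=0,\\
d\zeta&=v_1\,ds+v_2\,dW,&\zeta(0)&=0,
\end{aligned}\right.
\end{equation}
with control $U=(w,v,v_1,v_2)$. Here $\zeta$ has the dimension of $HZ$. The process
$$Y(s)=HZ(s)-(1-s)\zeta(s)$$
satisfies $Y(0)=0$ and $Y(1)=HZ(1)$ for every control. Its differential is $dY=\gamma_1\,ds+\gamma_2\,dW$, where
$$\gamma_1=H(AZ+Bv)+\zeta-(1-s)v_1,\qquad\gamma_2=H(CZ+Dv+Ew)-(1-s)v_2 .$$
A running cost on $\gamma=(\gamma_1,\gamma_2)$ therefore acts as a cost on $HZ(1)$. Define
$$I(U)=\E\int_0^{40}\Big[e^{2c(1-s)}|\gamma|^2+e^{-2c's}s^2w^2\Big]ds,\qquad y(U)=\int_0^{40}e^{-c's}w\,ds .$$

\begin{proposition}\label{gap}
{\rm(i)} If $(\theta,\nu)$ is negative, then $\E[y(U)^2]\les12I(U)$ for every control $U$.

{\rm(ii)} If $(\theta,\nu)$ is positive, there is a control of the form $U(s)=\int_0^su\,d\rho$, with $u$ progressively measurable, such that
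$$I(U)+\E\big[(y(U)-1)^2\big]+\Delta^{-2}\|u\|^2\les t^{1/2}.$$
\end{proposition}

\begin{proof}
(i) By the Cauchy--Schwarz inequality, Theorem \ref{kappa}(i) and \eqref{verify},
$$\E\Big(\int_0^1|w|\,ds\Big)^2\les3\,\E\int_0^1\frac{w^2}\kappa ds\les3\,\E|Y(1)|^2\les6\,\E\int_0^1|\gamma|^2ds .$$
Since $\int_1^\infty s^{-2}ds=1$, we also have
$$\Big(\int_1^{40}e^{-c's}w\,ds\Big)^2\les\int_1^{40}e^{-2c's}s^2w^2ds .$$
The two estimates give (i).

(ii) \emph{Step 1: a control of small cost.} Let $O\subset[t/2,t]$ be the set in Theorem \ref{kappa}(ii). Let $w$ be the multiple of ${\bf1}_O$ for which $y=1$. Since $ct\les1$, we have $w\les12/t$ and $\int w^2ds\les36/t$. Put $v=\Theta Z+\Xi w$ on $[t/2,1]$, and $v=0$ elsewhere. The equality case of \eqref{verify} gives
$$\E|HZ(1)|^2=\int_O\frac{w^2}\kappa ds\les36t,\qquad\text{and also}\qquad\int_0^{40}s^2w^2ds\les36t .$$
Write $\Psi=HZ$. On $[t/2,1]$, moderate functions are bounded by $t^{-K}$. By (R2) there is an $M=t^{-K}$ that bounds, at each time in $[0,40]$, the second moments of $w$, $v$, $\Psi$, and the drift and diffusion coefficients of $\Psi$.

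Put $\epsilon=t/M$, $s_2=1-\epsilon$, $s_1=s_2-1/c$ and $s_3=1+\epsilon$. Then $\E|\Psi(s_2)|^2\les Kt$. Define a continuous process $Y$ by
$$Y(s)=\begin{cases}
0,&0\les s\les s_1,\\
c(s-s_1)\,\E[\Psi(s_2)\,|\,\cF_s],&s_1\les s\les s_2,\\
\Psi(s),&s_2\les s\les s_3,\\
\Psi(s_3),&s_3\les s\les40 .
\end{cases}$$
By martingale representation, $Y$ is an It\^o process. Its coefficients $\gamma$ vanish outside $[s_1,s_3]$, and
$$\E\int_{s_1}^{s_3}|\gamma|^2ds\les(c+1)\,\E|\Psi(s_2)|^2+4\epsilon M\les Kct .$$
On this interval $e^{2c(1-s)}\les e^4$. Put $\zeta=0$ on $[s_2,s_3]$, and $\zeta=(\Psi-Y)/(1-s)$ elsewhere. This is an It\^o process with $\zeta(0)=0$ and $Y=HZ-(1-s)\zeta$. Its coefficients satisfy $\|v_1\|^2+\|v_2\|^2\les KM\epsilon^{-4}$. By \eqref{scales}, we have found a control $U^0$ with
\begin{equation}\label{U0}
y(U^0)=1,\qquad I(U^0)\les Kct,\qquad\|U^0\|^2\les e^c .
\end{equation}

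\emph{Step 2: regularity in time.} Let $U^*$ minimize
$$I(U)+\E\big[(y(U)-1)^2\big]+e^{-2c}\|U\|^2 .$$
By \eqref{U0} and \eqref{scales}, the minimum is at most $Kct\les1$. In particular, $\|U^*\|^2\les e^{2c}$.

This is an LQ problem with smooth time-dependent coefficients and state
$$\mathbf X(s)=\Big(Z(s),\ \zeta(s),\ -1+\int_0^se^{-c'\rho}w\,d\rho\Big).$$
The coefficients of its state equation are bounded by $K$, and their derivatives by $c$. Its weights and their derivatives are bounded by $e^{3c}$. Its cost is nonnegative, and its control weight is at least $e^{-2c}$. By Theorem \ref{sun}, $U^*=\Theta^*\mathbf X$, where $\Theta^*$ is given by a Riccati solution $P^*$. Comparison with the zero control gives $P^*\ges0$ and $|P^*|\les Ke^{3c}$. Hence $|\Sigma(P^*)^{-1}|\les e^{2c}$. The formula for $\Theta^*$ and the Riccati equation then give, in turn,
$$|\Theta^*|\les Ke^{5c},\qquad|\dot P^*|\les Ke^{8c},\qquad|\dot\Theta^*|\les Ke^{15c}.$$
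Moreover $\sup_s\E|\mathbf X(s)|^2\les K(1+\|U^*\|^2)\les Ke^{2c}$. Therefore $dU^*=b_1\,ds+b_2\,dW$, with
$$|U^*(0)|^2+\|b_1\|^2+\|b_2\|^2\les Ke^{32c}\les e^{33c}.$$

\emph{Step 3: smoothing.} Let $k=e^{38c}$, and let $U$ solve $\dot U=k(U^*-U)$ with $U(0)=0$. Put $u=\dot U$. By It\^o's formula,
$$\frac d{ds}\E|U^*-U|^2\les-k\,\E|U^*-U|^2+\E|b_1|^2+\E|b_2|^2 .$$
Thus $\|U^*-U\|^2\les e^{33c}/k=e^{-5c}$, and $\|u\|^2\les e^{71c}$. It follows that
$$I(U^*-U)+\E\big[y(U^*-U)^2\big]\les Ke^{-2c},\qquad\Delta^{-2}\|u\|^2\les e^{-7c}.$$
Since $I$ is a nonnegative quadratic form and $y$ is linear, the left side in (ii) is at most $Kct$. By \eqref{scales}, this is at most $t^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds were proved in Section 3. By Lemma \ref{ca}, it remains to construct, from $(\theta,\nu)$, instances of the stated form whose horizon is polynomial in $\nu$.

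\emph{The state equation.} In \eqref{aux}, regard $U$ as a part of the state, with $dU=u\,ds$ and $U(0)=0$. The new control $u$ does not enter the diffusion.

Suppose that $g=g_0+(40-s)g_1$, where $g_0$ and $g_1$ are linear in $(Z,\zeta,U)$ with constant coefficients. For a rate $\lambda$, adjoin the states
$$d\xi=(\lambda\xi+\xi')\,ds+g_0\,dW,\qquad d\xi'=\lambda\xi'\,ds+g_1\,dW,\qquad\xi(0)=\xi'(0)=0 .$$
Then $\xi(40)=\int_0^{40}e^{\lambda(40-s)}g\,dW$. We do this twice, for $(g,\lambda)=(\gamma/\Lambda,\,c)$ and for $(g,\lambda)=(sw/\Lambda,\,c')$. Here $\Lambda$ is a fixed power of $N$, so large that all coefficients of $g_0$ and $g_1$ lie in $[-1,1]$. Finally, adjoin two scalar states with
$$dX_1=(c'X_1+c'X_2+w)\,ds,\qquad dX_2=0,\qquad X_1(0)=-a,\quad X_2(0)=a .$$

Let $X$ be the full state, and let $G_0$ be the projection on the coordinates of the two vectors $\xi$. We have obtained a state equation of the form \eqref{simple}. Its dimensions are fixed, and its coefficients are constant, rational and bounded by $c$. By the It\^o isometry and the definition of $\Delta$,
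\begin{equation}\label{final}
\E|G_0X(40)|^2=\Delta^2\Lambda^{-2}I(U),\qquad X_1(40)=\Delta\,y(U)-a .
\end{equation}

\emph{Problem} (VAL). Take $a=7\Lambda$, and let $G$ project on the coordinates of $G_0$ and on $X_1$. Then (UC)$_1$ holds. By \eqref{final}, the control $(a/\Delta)u$ has cost
$$49\Lambda^2\Big\{\Lambda^{-2}I(U)+\E\big[(y(U)-1)^2\big]+\Delta^{-2}\|u\|^2\Big\}.$$
In the positive case, Proposition \ref{gap}(ii) and \eqref{scales} give $V\les49\Lambda^2t^{1/2}\les1$. In the negative case, Proposition \ref{gap}(i) gives, for every control,
$$1\les2\E[y^2]+2\E[(y-1)^2]\les24\Lambda^2\big\{\Lambda^{-2}I+\E[(y-1)^2]\big\}.$$
Hence $V\ges49/24>2$.

\emph{Problem} (CVX). Take $a=0$, $G=G_0$ and $\varepsilon=1/(12\Lambda^2)$. By \eqref{final},
$$J(0,0;u)=\Delta^2\Big\{\Lambda^{-2}I(U)-\frac{(\E[y(U)])^2}{12\Lambda^2}+\Delta^{-2}\|u\|^2\Big\}.$$
In the negative case this is at least $\|u\|^2$. In the positive case, the control of Proposition \ref{gap}(ii) has $\E[y]\ges\frac12$. The expression in braces is then at most $t^{1/2}-1/(48\Lambda^2)$, which is negative by \eqref{scales}. Both arguments also apply with $\E[y^2]$ in place of $(\E[y])^2$.

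\emph{Normalization.} Pass to the time $s'=c^2s$, the Brownian motion $cW(s'/c^2)$ and the control $c^{-1}u(s'/c^2)$. The cost does not change, and the matrices $A,B,C$ in \eqref{simple} are divided by $c^2,c,c$. Their entries now lie in $[-1,1]$, and the horizon is
$$T=40c^2=40L^4\nu^4 .$$
The numbers $t$ and $\Delta$ do not occur in the instance. Each of its data is a fixed rational function of $\theta$ and $\nu$. So the instance can be written down in time polynomial in the length of $(\theta,\nu)$, whether $\nu$ and $T$ are both unary or both binary.
\end{proof}

\section{Examples}

The first example shows that the term $C^\top PC$ in \eqref{wonham} is responsible for the hardness.

\begin{example}
Consider an instance of the form \eqref{simple} with $C=0$. Minimizing along each path gives
$$V(0,x)=\big\la(I+G\mathcal WG)^{-1}Ge^{AT}x,\ Ge^{AT}x\big\ra,\qquad\mathcal W=\int_0^Te^{As}BB^\top e^{A^\top s}ds .$$
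Since $|A|\les n$, Taylor polynomials of degree polynomial in $\ell+T+k$ give $e^{AT}$ and $\mathcal W$ to any prescribed polynomial number of bits. The inverse in the formula has norm at most $1$. So $V(0,x)$ can be computed to within $2^{-k}$ in time polynomial in $\ell+T+k$, in all dimensions. By Theorem \ref{main}, such an algorithm for general $C$ would imply $\mathrm P=\mathrm{PSPACE}$.
\end{example}

The second example shows the mechanism of Section 4 in a system with eight states and no control weight.

\begin{example}
On $[t,1]$, with $t>0$, let $dx_i=u_i\,ds$ for $i=1,2$. Put $(b_1,b_2)=(-x_2,x_1)$ and
$$dZ_i=Z_i'\,ds+(u_i+b_i)\,dW,\qquad dZ_i'=Z_i''\,ds-2u_i\,dW,\qquad dZ_i''=2u_i\,dW .$$
Let the last six states start at zero, and take the cost $\E[x_1(1)^2+Z_1(1)^2+Z_2(1)^2]$. Since $1-2(1-s)+(1-s)^2=s^2$, this cost equals
$$\E\Big\{x_1(1)^2+\int_t^1\big[(s^2u_1-x_2)^2+(s^2u_2+x_1)^2\big]ds\Big\}.$$
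Complete the square as in Proposition \ref{rep}(ii), with $p=(\cos(\frac1s-1),\sin(\frac1s-1))$ and $r=1+\int_s^1\rho^{-4}d\rho$. The optimal value is
$$\frac{3t^3}{1+2t^3}\Big[x_1(t)\cos\Big(\frac1t-1\Big)+x_2(t)\sin\Big(\frac1t-1\Big)\Big]^2 .$$
The coefficients are constant integers, yet this quadratic form rotates about $1/(2\pi t)$ times as the initial time moves from $1$ to $t$. Its size decreases only like a power of $t$. So exponentially many oscillations remain visible at a precision of polynomially many bits.
\end{example}

\end{document}
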